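# A GAP THEOREM FOR THE DISPLACEMENT RANK IN BERNOULLI-LIKE AND DOUBLING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernoulli-like algorithm of He, Meini, Rhee and Sohraby is fast because the displacement rank stays bounded along its squaring steps. We determine which pairs of matrices have this property. Let $r_k$ be the exact displacement rank, for the operator $A\mapsto ZA-AZ$, after $k$ doubling steps applied to a regular pair of complex matrices. If $r_k<2^k$ for a single $k$, then all the $r_j$ are bounded in terms of $r_0,\dots,r_k$, independently of the size of the matrices. If $r_0+\dots+r_{k-1}<2^k-1$, then this sum is itself a bound. Both thresholds are sharp. For diagonalizable pairs, bounded rank is equivalent to commutation with a bounded-rank perturbation of $Z$. We also show that any rational function of degree less than $2^k$ of a matrix $H$ has displacement rank at most the sum of those of $H,H^2,H^4,\dots,H^{2^{k-1}}$.

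**Key words.** displacement rank, doubling algorithms, cyclic reduction, block Frobenius matrices, almost invariant subspaces.

**AMS subject classifications.** 15A22, 15A24, 15B05, 47A15.

## 1. Introduction.

We study how the displacement rank can grow in doubling algorithms. Our starting point is the equation
$$G=\sum_{i=0}^nA_iG^i,\tag{1.1}$$
with $m\times m$ coefficients, which governs Markov chains of M/G/1 type. He, Meini, Rhee and Sohraby [7] associate with (1.1) the block Frobenius pair
$$C=\begin{bmatrix}0&I&&\\ \vdots&&\ddots&\\ 0&&&I\\ -A_0&I-A_1&\cdots&-A_{n-1}\end{bmatrix},\qquad D=\operatorname{diag}(I,\dots,I,A_n).\tag{1.2}$$
Their Bernoulli-like algorithm generates pairs $(C^{(k)},D^{(k)})$ whose eigenvalues are the $2^k$-th powers of those of $(C,D)$. They prove that the only dense block of the $k$-th pair has block displacement rank at most 3, for every $k$. The displacement rank [8] is here the rank of
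$$\Delta(A)=ZA-AZ,$$
where $Z$ is the block down-shift. This property reduces the cost of a step to $O(m^3n+m^2n\log n)$ operations.

A squaring step can double the displacement rank, so the behavior of (1.2) is exceptional. Which other pairs share it? Are there intermediate classes, where the rank grows like $k^2$ or $1.5^k$, for which doubling would still be inexpensive?

Several other classes with bounded rank are known. They include cyclic reduction for banded Toeplitz systems [2], and doubling for a Riccati equation of transport theory, where the structure is Cauchy-like [3]. For a general Toeplitz matrix, Kressner and Luce [10] bound the displacement rank of a rational function linearly in its degree. These results give sufficient conditions or upper bounds.

The closest converse results that we know concern almost invariant subspaces. Wagner [13] and Kazhdan and Polishchuk [9] show that a subspace which every element of a group moves by a bounded dimension is close to an invariant subspace. The latter authors give explicit bounds and apply them to commutators by passing to graphs. Popov [12] and Marcoux, Popov and Radjavi [11] prove related results for norm-closed operator algebras. The hypotheses there concern a whole group or algebra. A doubling algorithm supplies only a few powers of a possibly singular matrix or pair.

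We show that these few powers suffice. Let $Z$ be any square matrix, let $(C,D)$ be regular, and let $r_k$ be the displacement rank of the $k$-th pair, as defined in Section 2. Set
$$s_k=r_0+\dots+r_{k-1}.$$
We prove that
$$s_k<2^k-1\ \Longrightarrow\ \sup_j r_j\le s_k,\qquad\qquad r_k<2^k\ \Longrightarrow\ \sup_j r_j\le\frac{2^ks_k}{2^k-r_k}.\tag{1.3}$$
The size of the matrices does not appear in (1.3). Thus, in a family of pairs of arbitrary sizes with bounded $r_0$, either the largest value of $r_k$ is at least $2^k$ for every $k$, or all the ranks are uniformly bounded. There is no intermediate growth.

We also characterize the bounded case. For diagonalizable pairs it occurs exactly when the pair commutes with a bounded-rank perturbation of $Z$. If the eigenvalues are distinct and $Z$ is the block down-shift with fixed block size, then all but a bounded number of the eigenvectors come from a matrix polynomial of bounded size, as they do for (1.2).

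The proofs rest on one observation. Suppose that a subspace $\mathcal M$ fails to be invariant under $T^2$ by $s$ dimensions. Then $\mathcal M+T\mathcal M$ and $\mathcal M\cap T^{-1}\mathcal M$ fail to be invariant under $T$ by at most $s$ dimensions *in total*. Undoing a squaring step therefore halves the defect on average, and a defect smaller than 1 is zero.

All ranks in this paper are exact. Numerical ranks can be small for reasons of rational approximation [1, 10], and we make no claim about them.

Section 2 reduces pairs to single matrices. Section 3 proves the basic inequality, and Section 4 derives (1.3) from it. Section 5 describes the pairs with bounded rank, and Section 6 treats cyclic reduction. Section 7 gives examples of sharpness. Appendix A collects elementary facts on subspaces.

## 2. Doubling sequences.

Matrices are complex and of size $p\times p$ unless otherwise stated, and $Z$ is arbitrary. We write $r(A)=\operatorname{rank}\Delta(A)$. Ranks are scalar, so that block displacement rank 3 means $r(A)\le3m$. We have $r(AB)\le r(A)+r(B)$ and $r(A^{-1})=r(A)$.

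A pair $(C,D)$ is *regular* if $\det(C-zD)\not\equiv0$. We define its displacement rank by
$$r(C,D)=\min_S\ \operatorname{rank}\,[\,SC-CZ,\ \ SD-DZ\,].\tag{2.1}$$
This number is unchanged if $C$ and $D$ are multiplied on the left by the same nonsingular matrix. It is also unchanged by an invertible scalar recombination of $C$ and $D$. The choice $S=Z$ gives $r(C,D)\le r(C)+r(D)$, so a lower bound on (2.1) applies to every normalization of the pair. Moreover $r(A,I)=r(A)$, since $(SA-AZ)-(S-Z)A=\Delta(A)$.

A *doubling sequence* starts from a regular pair $(C^{(0)},D^{(0)})=(C,D)$ and satisfies
$$C^{(k+1)}=L^{(k)}C^{(k)},\qquad D^{(k+1)}=U^{(k)}D^{(k)},\qquad U^{(k)}C^{(k)}=L^{(k)}D^{(k)},\tag{2.2}$$
with $\operatorname{rank}[L^{(k)},U^{(k)}]=p$. The Bernoulli-like algorithm has this form [7, Theorem 2.1], as do the structure-preserving doubling algorithms [4]. The next statement expresses the standard squaring property of (2.2) in the form that we need.

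**THEOREM 2.1.** *Let $(C,D)$ be regular, let $\alpha>0$ exceed the moduli of the zeros of $\det(C-zD)$, and set $\alpha_k=\alpha^{2^k}$. Then the matrices*
$$H_0=(C-\alpha D)^{-1}D,\qquad H_{k+1}=H_k^2(I+2\alpha_kH_k)^{-1}\tag{2.3}$$
*are well defined. Every doubling sequence starting from $(C,D)$ satisfies $r(C^{(k)},D^{(k)})=r(H_k)$.*

*Proof.* The matrices $P_k=(I+\alpha H_0)^{2^k}$ and $Q_k=H_0^{2^k}$ commute, and
$$P_k-\alpha_kQ_k=\prod_{\omega^{2^k}=1}(C-\alpha D)^{-1}(C-\omega\alpha D)$$
is nonsingular. Since $P_{k+1}-\alpha_{k+1}Q_{k+1}=(P_k-\alpha_kQ_k)(P_k+\alpha_kQ_k)$, the matrices $H_k=(P_k-\alpha_kQ_k)^{-1}Q_k$ satisfy (2.3).

We claim that $(C^{(k)},D^{(k)})=(X_kP_k,X_kQ_k)$ with $X_k$ nonsingular. For $k=0$ take $X_0=C-\alpha D$. Suppose that the claim holds for $k$. The rows of $[U^{(k)}X_k,\,-L^{(k)}X_k]$ and the rows of $[Q_k,\,-P_k]$ are then two bases of the left null space of $\left[\begin{smallmatrix}P_k\\Q_k\end{smallmatrix}\right]$. Hence $U^{(k)}X_k=X_{k+1}Q_k$ and $L^{(k)}X_k=X_{k+1}P_k$ with $X_{k+1}$ nonsingular, which gives the claim for $k+1$.

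Finally, the invariance properties of (2.1) yield $r(C^{(k)},D^{(k)})=r(Q_k,P_k-\alpha_kQ_k)=r(H_k)$. □

The *degree* of a rational function is the larger of the degrees of its coprime numerator and denominator. The function is *defined at* $H$ if none of its poles is an eigenvalue of $H$.

We call $\{H_k\}_{k\ge0}$ a *quadratic sequence* if $H_{k+1}=q_k(H_k)$, where each $q_k$ has degree exactly 2 and is defined at $H_k$. Examples are (2.3), repeated squaring, and Newton's iteration for the matrix sign function with arbitrary scaling. By Theorem 2.1 it is enough to study quadratic sequences.

## 3. The basic inequality.

Let $T$ be a linear map on a finite-dimensional complex space. For a subspace $\mathcal M$ set
$$\mathcal M^+=\mathcal M+T\mathcal M,\qquad \mathcal M^-=\{x\in\mathcal M:\ Tx\in\mathcal M\}.$$
These two operations are also used in [12]. The *defect* $\delta_T(\mathcal M)$ is the rank of the map $x\mapsto Tx+\mathcal M$ from $\mathcal M$ to the quotient by $\mathcal M$. Thus
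$$\delta_T(\mathcal M)=\dim\mathcal M^+-\dim\mathcal M=\dim\mathcal M-\dim\mathcal M^-.\tag{3.1}$$
We use the usual metric $d(\mathcal L,\mathcal M)=\dim\mathcal L+\dim\mathcal M-2\dim(\mathcal L\cap\mathcal M)$ and define
$$K_T(\mathcal L,t)=\min_{\mathcal M}\{\,d(\mathcal L,\mathcal M)+t\,\delta_T(\mathcal M)\,\},\qquad t\ge0.\tag{3.2}$$
This definition is modeled on Peetre's $K$-functional in approximation theory [5]. The elementary properties of $\delta_T$ and $d$ are listed in Lemma A.1. We write $\delta$ for $\delta_T$ in the proofs.

**LEMMA 3.1.** *If $q$ has degree 2 and is defined at $T$, then every subspace $\mathcal M$ satisfies*
$$\delta_T(\mathcal M^+)+\delta_T(\mathcal M^-)\le\delta_{q(T)}(\mathcal M).$$

*Proof.* Let $\mathcal P_i$ be the space of polynomials of degree at most $i$, and write $q=a/b$ with $a,b$ coprime. The map $(u,v)\mapsto au+bv$ from $\mathcal P_1\times\mathcal P_1$ to $\mathcal P_3$ is injective, because one of $a,b$ has degree 2. Comparing dimensions gives
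$$\mathcal P_3=a\mathcal P_1+b\mathcal P_1.\tag{3.3}$$
Choose $c$ such that $a,b,c$ is a basis of $\mathcal P_2$, and set $\mathcal W=a(T)\mathcal M+b(T)\mathcal M$. Since $b(T)$ is nonsingular,
$$\dim\mathcal W=\dim\mathcal M+\delta_{q(T)}(\mathcal M).$$
Moreover $(\mathcal M^+)^+=\mathcal W+c(T)\mathcal M$.

The subspace $\mathcal N=(\mathcal M^-)^+$ is contained in $\mathcal M$. It is spanned by the vectors $u(T)x$ with $u\in\mathcal P_1$ and $x\in\mathcal M^-$. Applying (3.3) to $cu$ we obtain
$$c(T)\mathcal N\subseteq a(T)\mathcal N+b(T)\mathcal N\subseteq\mathcal W.$$
Therefore
$$\dim(\mathcal M^+)^+\le\dim\mathcal W+\dim\mathcal M-\dim\mathcal N.$$
By (3.1), the left side equals $\dim\mathcal M+\delta(\mathcal M)+\delta(\mathcal M^+)$, while $\dim\mathcal M-\dim\mathcal N=\delta(\mathcal M)-\delta(\mathcal M^-)$. Substitution gives the result. □

**LEMMA 3.2.** *For every subspace $\mathcal L$, every $t\ge0$ and either sign,*
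$$K_T(\mathcal L,t+1)\le\delta_T(\mathcal L)+K_T(\mathcal L^\pm,t).$$

*Proof.* For $t=0$, take $\mathcal M=\mathcal L$ in the definition of the left side. Let $t>0$ and consider the plus sign. Let $\mathcal M$ attain $K_T(\mathcal L^+,t)$, and set $\mathcal W=\mathcal L^+\cap\mathcal M$.

Since $d(\mathcal L^+,\mathcal L^++\mathcal M)\le d(\mathcal L^+,\mathcal M)$, minimality implies $\delta(\mathcal L^++\mathcal M)\ge\delta(\mathcal M)$. Lemma A.1(d) then gives $\delta(\mathcal W)\le\delta(\mathcal L^+)$.

Both $\mathcal L$ and $\mathcal W^-$ lie in $(\mathcal L^+)^-$, which has dimension $\dim\mathcal L+\delta(\mathcal L)-\delta(\mathcal L^+)$. Hence
$$\dim(\mathcal L\cap\mathcal M^-)\ge\dim(\mathcal L\cap\mathcal W^-)\ge\dim\mathcal W-\delta(\mathcal W)-\delta(\mathcal L)+\delta(\mathcal L^+)\ge\dim\mathcal W-\delta(\mathcal L).$$
It follows that
$$\begin{aligned}d(\mathcal L,\mathcal M^-)&\le(\dim\mathcal L^+-\delta(\mathcal L))+(\dim\mathcal M-\delta(\mathcal M))-2\dim\mathcal W+2\delta(\mathcal L)\\&=d(\mathcal L^+,\mathcal M)+\delta(\mathcal L)-\delta(\mathcal M).\end{aligned}$$
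By Lemma A.1(a), $(t+1)\delta(\mathcal M^-)\le(t+1)\delta(\mathcal M)$. Adding the last two inequalities proves the assertion.

For the minus sign, pass to orthogonal complements and replace $T$ by its adjoint $T^*$. This preserves distances. Since $(\mathcal M^-)^\perp=\mathcal M^\perp+T^*\mathcal M^\perp$, it also preserves defects and turns the minus operation into the plus operation. □

**THEOREM 3.3.** *If $q$ has degree 2 and is defined at $T$, then for every subspace $\mathcal L$ and every $t\ge0$,*
$$K_T(\mathcal L,2t+1)\le\delta_T(\mathcal L)+K_{q(T)}(\mathcal L,t).\tag{3.4}$$

*Proof.* Let $\mathcal M$ attain $K_{q(T)}(\mathcal L,t)$. Average the two inequalities of Lemma 3.2, and use $\mathcal M^\pm$ as a candidate in $K_T(\mathcal L^\pm,2t)$. We obtain
$$K_T(\mathcal L,2t+1)\le\delta(\mathcal L)+\tfrac12\big(d(\mathcal L^+,\mathcal M^+)+d(\mathcal L^-,\mathcal M^-)\big)+t\big(\delta(\mathcal M^+)+\delta(\mathcal M^-)\big).$$
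By Lemmas A.1(c) and 3.1, the right side is at most $\delta(\mathcal L)+d(\mathcal L,\mathcal M)+t\,\delta_{q(T)}(\mathcal M)$. □

## 4. The growth of the displacement rank.

As in [9], we pass from commutators to subspaces by means of the graph
$$\mathcal L=\{(x,Zx):x\in\mathbb C^p\}\subset\mathbb C^{2p}.$$
The vector $(Ax,AZx)$ belongs to $\mathcal L$ exactly when $\Delta(A)x=0$. Hence
$$r(A)=\delta_{A\oplus A}(\mathcal L).\tag{4.1}$$
For a matrix $H$ define
$$\nu(H)=\min\{\,d(\mathcal L,\mathcal M):\ \mathcal M\text{ is invariant under }H\oplus H\,\}.$$
Such an $\mathcal M$ is also invariant under $f(H)\oplus f(H)$ for every polynomial $f$. By Lemma A.1(b),
$$r(f(H))\le\nu(H).\tag{4.2}$$
This covers all primary matrix functions of $H$, since each is a polynomial in $H$.

**THEOREM 4.1.** *Let $\{H_k\}_{k\ge0}$ be a quadratic sequence with $H_0=H$. Set $r_k=r(H_k)$ and $s_k=r_0+\dots+r_{k-1}$. Then $r_j\le\nu(H)$ for all $j$, and the following hold for every $k\ge0$:*

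1. *$r(f(H))\le s_k$ for every rational function $f$ of degree less than $2^k$ that is defined at $H$;*
2. *if $s_k<2^k-1$, then $\nu(H)\le s_k$;*
3. *if $r_k<2^k$, then $\nu(H)\le\tau_k$, where $\tau_k=2^ks_k/(2^k-r_k)$.*

*Proof.* The first assertion follows from (4.2). Set $T_j=H_j\oplus H_j$ and $T=T_0$. We apply (3.4) $k$ times and use (4.1) and $K_{T_k}(\mathcal L,u)\le ur_k$. This gives
$$K_T\big(\mathcal L,\,2^k(u+1)-1\big)\le s_k+ur_k,\qquad u\ge0.\tag{4.3}$$
For $u=0$ we obtain a subspace $\mathcal M$ such that
$$d(\mathcal L,\mathcal M)+(2^k-1)\,\delta_T(\mathcal M)\le s_k.\tag{4.4}$$
By Lemma A.1(b) and (e), $\delta_{f(T)}(\mathcal L)$ does not exceed the left side of (4.4). This proves part 1.

If $s_k<2^k-1$, then the integer $\delta_T(\mathcal M)$ in (4.4) is zero. Thus $\mathcal M$ is invariant, and part 2 follows.

For part 3, let $t=\lfloor\tau_k\rfloor+1$ and take $u=2^{-k}t$ in (4.3). Since $K_T$ is nondecreasing in its second argument and $t>\tau_k$,
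$$K_T(\mathcal L,t)\le s_k+2^{-k}t\,r_k<t.\tag{4.5}$$
A minimizing subspace therefore has defect zero and distance at most $t-1$ from $\mathcal L$. □

Theorems 2.1 and 4.1 prove (1.3). They also give the two-sided estimate
$$\min\{\nu(H),\,2^k-1\}\le s_k\le k\,\nu(H).$$

For repeated squaring and a monomial $f$, part 1 is immediate from the binary expansion of the exponent. The theorem says that the same bound holds for every polynomial and rational function. Since $r_j\le2^jr_0$, it is never worse than the bound $(2^k-1)r_0$ that depends on the degree alone, and it can be exponentially smaller.

Part 2 is a finite test. For instance, if $H$, $H^2$ and $H^4$ have displacement rank at most 2, then all powers of $H$, and also $\exp(H)$, have displacement rank at most 6. In general, suppose that $r_j\le r$ for $j<k$, where $k$ is the least integer with $kr<2^k-1$. Then, as $r\to\infty$,
$$k=\log_2r+\log_2\log_2r+O(1),\qquad \nu(H)\le kr=(1+o(1))\,r\log_2r.\tag{4.6}$$

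**REMARK 4.2** (Other rank structures). The proof works for any subspace $\mathcal L$. With $T=H$ and a coordinate subspace, it gives the same statements for the rank of a fixed off-diagonal block. With $T=A\oplus B$ and $\mathcal L=\{(x,x)\}$, it gives
$$\operatorname{rank}\big(f(A)-f(B)\big)\le\sum_{j=0}^{k-1}\operatorname{rank}\big(A^{2^j}-B^{2^j}\big)$$
for every rational $f$ of degree less than $2^k$ that is defined at $A$ and $B$.

The invariant subspace of part 3 can be found without solving the minimization problem (3.2).

**ALGORITHM 4.3.**

INPUT: The matrix $Z$ and the terms $H_0,\dots,H_k$ of a quadratic sequence, with $r_k<2^k$.

OUTPUT: An invariant subspace $\mathcal M$ of $H_0\oplus H_0$ with $d(\mathcal L,\mathcal M)\le\tau_k$.

COMPUTATION:

1. Set $t=\lfloor\tau_k\rfloor+1$, $T_j=H_j\oplus H_j$ and $\mathcal M=\mathcal L$.
2. For $j=k-1,\dots,0$, form $\mathcal M^+$ and $\mathcal M^-$ with respect to $T_j$. Replace $\mathcal M$ by the one with the smaller value of
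$$\Psi_j(\mathcal N)=d(\mathcal L,\mathcal N)+\sum_{i<j}\delta_{T_i}(\mathcal N)+2^{-j}t\,\delta_{T_j}(\mathcal N).$$

To verify the algorithm, note that $d(\mathcal M,\mathcal M^\pm)=\delta_{T_j}(\mathcal M)$. Lemmas A.1(f) and 3.1 then give
$$\Psi_j(\mathcal M^+)+\Psi_j(\mathcal M^-)\le2\Psi_{j+1}(\mathcal M).$$
By (4.5) the output satisfies $\Psi_0(\mathcal M)\le\Psi_k(\mathcal L)<t$, which implies both required properties. The cost is $O(k^2p^3)$ operations in exact arithmetic. The scheme of repairing one direction at a time, while controlling the others, resembles the switching argument used for Boolean functions in [6].

## 5. Pairs with bounded displacement rank.

We now translate a bound on $\nu$ into matrix identities.

**THEOREM 5.1.** *Let $H$ be a $p\times p$ matrix and $\nu=\nu(H)$.*

1. *There are $p\times p$ matrices $P,Q,\widetilde H$ such that*
$$HP=P\widetilde H,\qquad HQ=Q\widetilde H,\qquad \operatorname{rank}\begin{bmatrix}P\\Q\end{bmatrix}=p,\qquad\operatorname{rank}\begin{bmatrix}P-I\\Q-Z\end{bmatrix}\le s\tag{5.1}$$
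*holds with $s=\nu$. Conversely, (5.1) implies $\nu\le2s$.*

2. *If $H$ is diagonalizable, then it commutes with a matrix $\widetilde Z$ such that $\operatorname{rank}(Z-\widetilde Z)\le\nu$.*

3. *Suppose that $H$ has distinct eigenvalues and that $Z$ is the down-shift with $n$ blocks of size $m$. Then there are a $p\times\nu$ matrix $B$ and a $\nu\times\nu$ matrix polynomial $E(z)$, of degree at most $n$ and with $E(0)=I$, with the following property. For all but at most $m+\nu$ eigenvalues of $H$, the eigenvector is a multiple of*
$$[\,B,\ ZB,\ \dots,\ Z^{n-1}B\,]\begin{bmatrix}w\\ \mu w\\ \vdots\\ \mu^{n-1}w\end{bmatrix},\qquad\text{where } E(\mu)w=0.\tag{5.2}$$

*Proof.* Let $\mathcal M$ attain $\nu$. Let $a$ and $b$ be the codimensions of $\mathcal L\cap\mathcal M$ in $\mathcal L$ and in $\mathcal M$. Then $a+b=\nu$ and $\dim\mathcal M=p-a+b$.

For part 1, triangularization gives an invariant subspace $\mathcal M'$ of dimension $p$ that contains $\mathcal M$ if $b\le a$, and is contained in $\mathcal M$ otherwise. In both cases $\dim(\mathcal L\cap\mathcal M')\ge p-\max\{a,b\}$. Choose an isomorphism $\mathcal L\to\mathcal M'$ that fixes $\mathcal L\cap\mathcal M'$ pointwise, and write it as $(x,Zx)\mapsto(Px,Qx)$. The rank conditions hold, and the invariance of $\mathcal M'$ provides $\widetilde H$. Conversely, under (5.1) the range of $\left[\begin{smallmatrix}P\\Q\end{smallmatrix}\right]$ is invariant, has dimension $p$, and meets $\mathcal L$ in dimension at least $p-s$.

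For part 2 we follow the argument of [9, Lemma 2.1]. The invariant subspace $\mathcal M_0=\mathcal M\cap(0\oplus\mathbb C^p)$ meets $\mathcal L$ trivially, so $\dim\mathcal M_0\le b$. By diagonalizability it has an invariant complement $\mathcal M_1$ in $\mathcal M$, and $\dim(\mathcal L\cap\mathcal M_1)\ge p-a-b$. The subspace $\mathcal M_1$ is the graph of a linear map that is defined on an $H$-invariant subspace and commutes with $H$. Extend this map by zero on an invariant complement. The resulting matrix $\widetilde Z$ commutes with $H$ and agrees with $Z$ on a subspace of dimension at least $p-\nu$.

For part 3, write $\widetilde Z=Z-BW^{\mathrm T}$, with $B,W$ of size $p\times\nu$. Every eigenvector $x$ of $H$ satisfies $\widetilde Zx=\lambda x$ for some $\lambda$. Since $\dim\ker\widetilde Z\le m+\nu$, we have $\lambda\ne0$ with at most $m+\nu$ exceptions. Set $\mu=1/\lambda$ and $w=W^{\mathrm T}x$. Then $(I-\mu Z)x=-\mu Bw$, so that
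$$x=-\sum_{i=1}^n\mu^iZ^{i-1}Bw.$$
Multiplying by $W^{\mathrm T}$ gives $E(\mu)w=0$ with $E(z)=I+\sum_{i=1}^nz^iW^{\mathrm T}Z^{i-1}B$. □

The first factor in (5.2) is a fixed block triangular Toeplitz matrix with $m\times\nu$ blocks. The second is an eigenvector of the block Frobenius pair of $E(z)$.

We say that a regular pair is diagonalizable, or commutes with $\widetilde Z$, if the matrix $H_0$ of (2.3) has this property.

**COROLLARY 5.2.** *Consider a family of regular pairs of arbitrary sizes, each with its own matrix $Z$, and assume that $r_0$ is bounded on the family. The following are equivalent:*

1. *there is one $k$ such that $r_k<2^k$ for every pair;*
2. *the ranks $r_j$ are bounded uniformly in $j$ and in the pair;*
3. *the matrices $H_0$ satisfy (5.1) with a common value of $s$.*

*If the pairs are diagonalizable, these conditions hold if and only if each pair commutes with a perturbation of $Z$ of uniformly bounded rank.*

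*Proof.* Under condition 1, Theorem 4.1 and the bound $s_k\le2^kr_0$ give $\nu(H_0)\le4^kr_0$. Condition 3 follows from Theorem 5.1. Condition 3 gives $r_j\le\nu(H_0)\le2s$, and condition 2 plainly implies condition 1. The last assertion follows from part 2 of Theorem 5.1 and, conversely, from (5.1) with $P=I$, $Q=\widetilde Z$, $\widetilde H=H_0$. □

**REMARK 5.3** (The Bernoulli-like algorithm). Let the pair (1.2) be regular, and let $Z$ be the block down-shift. The subspace
$$\mathcal M=\{(x,y):Dx=Cy\}=\{(x,y):H_0x=(I+\alpha H_0)y\}$$
has dimension $p$ and is invariant under $H_0\oplus H_0$. Only the last block row of $D-CZ$ can be nonzero, so $\dim(\mathcal L\cap\mathcal M)\ge p-m$. Hence $r_j\le\nu(H_0)\le2m$. This is the boundedness found in [7], measured by (2.1). Corollary 5.2 shows that the existence of such a subspace is the only possible reason for it.

## 6. Cyclic reduction.

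The structure theorem of [7] is stated for the quadratic matrix polynomials
$$\phi^{(k)}(z)=-V^{(k)}+zY^{(k)}-z^2F^{(k)}$$
generated by cyclic reduction. We give a converse in the same terms, for arbitrary square coefficients. With the index $k$ omitted and primes marking the next step, the recurrences are
$$V'=VY^{-1}V,\qquad F'=FY^{-1}F,\qquad Y'=Y-VY^{-1}F-FY^{-1}V,\qquad \widehat Y'=\widehat Y-VY^{-1}F,$$
where $\widehat Y^{(0)}=Y^{(0)}$.

It is known that cyclic reduction is a doubling algorithm [4]. Indeed, direct multiplication verifies (2.2) for
$$C=\begin{bmatrix}F&0\\ \widehat Y&-I\end{bmatrix},\quad D=\begin{bmatrix}Y-\widehat Y&I\\V&0\end{bmatrix},\quad L=\begin{bmatrix}FY^{-1}&0\\-VY^{-1}&I\end{bmatrix},\quad U=\begin{bmatrix}I&-FY^{-1}\\0&VY^{-1}\end{bmatrix}.\tag{6.1}$$
We measure the displacement rank of these larger matrices with respect to $Z\oplus Z$.

**THEOREM 6.1.** *Assume that $\det\phi^{(0)}(z)\not\equiv0$ and that all the $Y^{(j)}$ are nonsingular. Suppose that $r(\phi^{(j)}(z))\le c$ for all $z$ and all $j<k$, where $4ck(k+1)<2^k-1$. Let $H_0$ be the matrix (2.3) associated with the initial pair (6.1). Then*
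$$r(\phi^{(j)}(z))\le\nu(H_0)\le4ck(k+1)\qquad\text{for all }z\text{ and all }j\ge0.$$

*Proof.* The initial pair is regular, since $\det(C-zD)=\pm\det(F-zY+z^2V)$. A signed permutation of the block columns takes $[C,D]$ to $[\Phi,I]$, where
$$\Phi=\begin{bmatrix}F&Y-\widehat Y\\ \widehat Y&V\end{bmatrix}.$$
This permutation commutes with $Z\oplus Z\oplus Z\oplus Z$, so (2.1) gives $r_j=r(\Phi^{(j)})$. From
$$\phi^{(j)}(z)=[\,-zI,\ I\,]\,\Phi^{(j)}\begin{bmatrix}zI\\-I\end{bmatrix}$$
we obtain $r(\phi^{(j)}(z))\le r_j\le\nu(H_0)$ for all $j$.

Now let $j<k$. Taking $z=0$, $z\to\infty$ and $z=\pm1$ in the hypothesis gives
$$r(V^{(j)})\le c,\qquad r(F^{(j)})\le c,\qquad r(Y^{(j)})\le2c.$$
Each update of $\widehat Y$ therefore has displacement rank at most $4c$, and $r(\widehat Y^{(j)})\le2c+4cj$. It follows that
$$r_j\le r(F^{(j)})+r(V^{(j)})+r(Y^{(j)})+2r(\widehat Y^{(j)})\le8c(j+1).$$
Thus $s_k\le4ck(k+1)$, and part 2 of Theorem 4.1 applies. □

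## 7. Examples.

The first two examples use repeated squaring, $H_k=H^{2^k}$, which corresponds to doubling the pair $(H,I)$. We write $J_\ell$ for the scalar down-shift of size $\ell$.

**EXAMPLE 1** (The thresholds are sharp). Let $Z=J_{2\ell}$, $\Pi=I_\ell\oplus0$ and $H=Z+\Pi$. Since $Z=H-\Pi$, we have $\Delta(H^N)=H^N\Pi-\Pi H^N$. The only nonzero block of this matrix is the lower left $\ell\times\ell$ block of $H^N$.

The matrix $H^N$ is lower triangular of bandwidth $N$, with ones on its $N$-th subdiagonal. Hence $r(H^N)=N$ for $N\le\ell$. Whenever $2^k\le\ell$,
$$r_k=2^k,\qquad s_k=2^k-1=r(H^{2^k-1}),$$
while $\sup_jr_j>\ell/2$ can be arbitrarily large. Thus part 1 of Theorem 4.1 is attained, and neither strict inequality in (1.3) can be relaxed to allow equality.

**EXAMPLE 2** (The sum cannot be replaced by a multiple of the maximum). Fix $k\ge1$. Let $A$ be the direct sum, over $a=0,\dots,k-1$, of $2^{k-1-a}$ copies of $J_{2^{a+1}}$. Let $B$ be obtained from $A$ by replacing each $J_{2\ell}$ with $J_\ell\oplus J_\ell$. Take $H=\operatorname{diag}(A,B,\dots,B)$, with at least two blocks, and let $Z$ be the block down-shift. Then
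$$r(f(H))=\operatorname{rank}(f(A)-f(B)).$$

For $f(z)=\sum f_iz^i$, a summand $J_{2\ell}$ contributes the rank of the Toeplitz matrix $(f_{\ell+i-j})_{i,j=1}^{\ell}$. For $f(z)=z^{2^j}$ and $\ell=2^a$, this rank is $2^j$ if $j\le a$ and zero otherwise. Hence $r_j=2^k-2^j$ for $j<k$, and $r_j=0$ for $j\ge k$.

Each Toeplitz determinant is a nonzero polynomial in the $f_i$, as the choice $f(z)=z^\ell$ shows. A generic polynomial of degree $2^{k-1}$ therefore gives $r(f(H))=k2^{k-1}$. With $r=2^k$, all the $r_j$ are less than $r$, whereas
$$\nu(H)\ge r(f(H))=\tfrac12\,r\log_2r.$$
Thus the bound (4.6) is asymptotically sharp up to a factor 2.

**EXAMPLE 3** (Diagonalizability is needed in part 2 of Theorem 5.1). Let $Z=J_p$ and $H=Z^{\mathrm T}$. The invariant subspace $\{(Hy,y)\}$ meets $\mathcal L$ in dimension $p-1$, so $\nu(H)\le2$. Every $\widetilde Z$ that commutes with $H$ is upper triangular, and therefore $\operatorname{rank}(Z-\widetilde Z)\ge p-1$.

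## Appendix A. Elementary properties of the defect.

We use the notation of Section 3, with $\delta=\delta_T$.

**LEMMA A.1.** *For all subspaces $\mathcal L,\mathcal M$:*

(a) $\delta(\mathcal M^\pm)\le\delta(\mathcal M)$;

(b) $|\delta(\mathcal L)-\delta(\mathcal M)|\le d(\mathcal L,\mathcal M)$;

(c) $d(\mathcal L^+,\mathcal M^+)+d(\mathcal L^-,\mathcal M^-)\le2d(\mathcal L,\mathcal M)$;

(d) $\delta(\mathcal L+\mathcal M)+\delta(\mathcal L\cap\mathcal M)\le\delta(\mathcal L)+\delta(\mathcal M)$;

(e) $\delta_{f(T)}(\mathcal M)\le N\delta(\mathcal M)$ *if $f$ has degree at most $N$ and is defined at $T$;*

(f) $\delta_S(\mathcal M^+)+\delta_S(\mathcal M^-)\le2\delta_S(\mathcal M)$ *if $ST=TS$.*

*Proof.* Both operations preserve inclusions, and (3.1) gives
$$\dim\mathcal M^++\dim\mathcal M^-=2\dim\mathcal M.\tag{A.1}$$

(a) Write $\mathcal M^+=\mathcal M\oplus\mathcal X$. Then $(\mathcal M^+)^+=\mathcal M^++T\mathcal X$, which gives the first bound. The second follows from $(\mathcal M^-)^+\subseteq\mathcal M$.

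(b), (c) We have $d(\mathcal L,\mathcal M)=d(\mathcal L,\mathcal L\cap\mathcal M)+d(\mathcal L\cap\mathcal M,\mathcal M)$. By the triangle inequality it suffices to treat the case $\mathcal M=\mathcal L\oplus\mathcal X$. Then $\mathcal M^+=\mathcal L^++\mathcal X+T\mathcal X$, so $0\le\dim\mathcal M^+-\dim\mathcal L^+\le2\dim\mathcal X$. This proves (b), and (A.1) gives equality in (c).

(d) Take dimensions in $(\mathcal L+\mathcal M)^+=\mathcal L^++\mathcal M^+$ and $(\mathcal L\cap\mathcal M)^+\subseteq\mathcal L^+\cap\mathcal M^+$.

(e) Write $f=a/b$ in lowest terms. The nonsingular map $b(T)$ sends $\mathcal M+f(T)\mathcal M$ into $\mathcal M+T\mathcal M+\dots+T^N\mathcal M$. By (a), the latter space has dimension at most $\dim\mathcal M+N\delta(\mathcal M)$.

(f) Let $\mathcal W=\mathcal M+S\mathcal M$. Commutativity gives $\mathcal M^\pm+S\mathcal M^\pm\subseteq\mathcal W^\pm$. Add the dimensions for the two signs, and apply (A.1) to $\mathcal W$ and to $\mathcal M$. □

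## REFERENCES

[1] D. A. BINI, S. MASSEI, AND L. ROBOL, *On the decay of the off-diagonal singular values in cyclic reduction*, Linear Algebra Appl., 519 (2017), pp. 27–53.

[2] D. A. BINI AND B. MEINI, *Effective methods for solving banded Toeplitz systems*, SIAM J. Matrix Anal. Appl., 20 (1999), pp. 700–719.

[3] D. A. BINI, B. MEINI, AND F. POLONI, *Fast solution of a certain Riccati equation through Cauchy-like matrices*, Electron. Trans. Numer. Anal., 33 (2009), pp. 84–104.

[4] C.-Y. CHIANG, E. K.-W. CHU, C.-H. GUO, T.-M. HUANG, W.-W. LIN, AND S.-F. XU, *Convergence analysis of the doubling algorithm for several nonlinear matrix equations in the critical case*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 227–247.

[5] R. A. DEVORE AND G. G. LORENTZ, *Constructive Approximation*, Springer, Berlin, 1993.

[6] O. GOLDREICH, S. GOLDWASSER, E. LEHMAN, D. RON, AND A. SAMORODNITSKY, *Testing monotonicity*, Combinatorica, 20 (2000), pp. 301–337.

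[7] C. HE, B. MEINI, N. H. RHEE, AND K. SOHRABY, *A quadratically convergent Bernoulli-like algorithm for solving matrix polynomial equations in Markov chains*, Electron. Trans. Numer. Anal., 17 (2004), pp. 151–167.

[8] T. KAILATH, S. KUNG, AND M. MORF, *Displacement ranks of matrices and linear equations*, J. Math. Anal. Appl., 68 (1979), pp. 395–407.

[9] D. KAZHDAN AND A. POLISHCHUK, *Almost invariant subspaces and operators*, arXiv:2107.08085, 2021.

[10] D. KRESSNER AND R. LUCE, *Fast computation of the matrix exponential for a Toeplitz matrix*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 23–47.

[11] L. W. MARCOUX, A. I. POPOV, AND H. RADJAVI, *On almost-invariant subspaces and approximate commutation*, J. Funct. Anal., 264 (2013), pp. 1088–1111.

[12] A. I. POPOV, *Almost invariant half-spaces of algebras of operators*, Integral Equations Operator Theory, 67 (2010), pp. 247–256.

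[13] F. O. WAGNER, *Almost invariant families*, Bull. London Math. Soc., 30 (1998), pp. 235–240.
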